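\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\St}{\mathfrak{S}}
\newcommand{\Pd}{\mathfrak{P}}
\newcommand{\K}{\widetilde{\mathfrak{S}}_0}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\eps}{\varepsilon}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{A direct proof of Shirokov's local lower bounds for commuting states}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof, under the original hypotheses, of Shirokov's basic lemma on local lower bounds for nonnegative locally almost affine functions at commuting states. It needs no approximation and treats finite and infinite values together. The second bound of the lemma loses two of its three error terms and its finiteness assumption.
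\end{abstract}

\tableofcontents

\section{Introduction}

In infinite dimensions the entropy, the relative entropy and many related characteristics are lower semicontinuous but not continuous. For such a characteristic $f$ one wants an explicit lower bound on $f(\sigma)$, in terms of a given state $\rho$, when $\frac12\|\rho-\sigma\|_1\le\eps$. The bound is called \emph{faithful} if it tends to $f(\rho)\le+\infty$ as $\eps\to0$.

The main general result of Shirokov's article \cite{LLB} is its basic lemma (Lemma 2 there). It applies to a nonnegative function that is concave and convex up to controlled errors, and to commuting states $\rho$ and $\sigma$, under two closure conditions on the domain. With $\tilde f$ denoting the homogeneous extension of $f$, it bounds $f(\sigma)$ from below, up to explicit error terms, by
\begin{itemize}
\item[A)] $f(\rho)-\tilde f(\rho\wedge\eps I)$, if $f(\rho)$ is finite;
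\item[B)] $\tilde f([\rho-\eps I]_+)$, under a weaker finiteness assumption that allows $f(\rho)=+\infty$.
\end{itemize}

In \cite{LLB} claim A is proved by the Alicki--Fannes--Winter technique \cite{AF,W}, and claim B is deduced from it. When $f(\rho)=+\infty$ the deduction goes by contradiction. It uses a sequence of truncated states, a sequence of radii, and a theorem from \cite{QC} on the continuity of locally almost affine functions. In \cite[Lemma 3]{ADV} Shirokov shortened the proof of A and reduced its error term, under a stronger condition on the domain, by splitting off the common part of $\rho$ and $\sigma$ as in \cite{ABD}. The deduction of B stayed the same.

Our observation is that B does not need A. For commuting states at distance at most $\eps$,
\begin{equation}\label{key}
[\rho-\eps I]_+\le\sigma,
\end{equation}
so B is a single application of almost concavity to $\sigma$. In Section 3 both claims are read off from one decomposition into four positive operators. The estimate for A is that of \cite{ADV}. What is new is the proof of B, the stronger bound it gives, and the check that the original conditions on the domain suffice. Sections 4 and 5 record some consequences and are not needed for the proof.

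\section{Preliminaries}

Throughout, $\St(\HH)$ is the set of states on a separable Hilbert space $\HH$, and $I$ is the unit operator. We write $[x]_\pm$ for the positive and negative parts of a Hermitian operator $x$. For a state $\rho$ and $\eps>0$, the operator $\rho\wedge\eps I$ is obtained by replacing each eigenvalue $\lambda$ of $\rho$ with $\min\{\lambda,\eps\}$. Thus
\[
\rho=[\rho-\eps I]_++\rho\wedge\eps I .
\]
We put $r_\eps=\Tr[\rho-\eps I]_+$.

A convex set $\St_0\subseteq\St(\HH)$ generates the cone $\K=\{t\varrho\,|\,t\ge0,\ \varrho\in\St_0\}$. This cone is closed under addition, and its elements of unit trace form $\St_0$. A function $f:\St_0\to[0,+\infty]$ extends to it by
\[
\tilde f(x)=(\Tr x)\,f(x/\Tr x),\qquad \tilde f(0)=0 .
\]

As in \cite{LLB}, $f$ is called \emph{locally almost affine} if, for all $\varrho,\varsigma\in\St_0$ and $p\in(0,1)$,
\begin{align}
f(p\varrho+(1-p)\varsigma)&\ge pf(\varrho)+(1-p)f(\varsigma)-a_f(p),\label{conc}\\
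f(p\varrho+(1-p)\varsigma)&\le pf(\varrho)+(1-p)f(\varsigma)+b_f(p).\label{conv}
\end{align}
Infinite values are allowed. Here $a_f$ and $b_f$ are continuous on $[0,1]$, vanish at $0$, are symmetric about $\frac12$, and are concave and nondecreasing on $[0,\frac12]$.

Any function $c$ with these properties is nonnegative and concave on $[0,1]$, because $c(p)=c(\min\{p,1-p\})$. Concavity and $c(0)=0$ give
\begin{equation}\label{persp}
t\,c(s/t)\le t'c(s/t')\qquad\text{for }0\le s\le t\le t',\ t>0 .
\end{equation}
The error terms of \cite{LLB} are expressed through
\[
c^\uparrow(\eps)=\max_{0\le p\le\eps}c(p)=c(\min\{\eps,\tfrac12\}),\qquad
D_f(\eps)=(1+\eps)(a_f+b_f)\Big(\frac{\eps}{1+\eps}\Big).
\]

\section{Basic lemma}

\begin{lemma}\label{main}
Let $\St_0\subseteq\St(\HH)$ be convex and let $f:\St_0\to[0,+\infty]$ satisfy \eqref{conc}. Let $\rho\in\St_0$ be such that
\begin{itemize}
\item[\rm(a)] $h(\rho)\in\K$ whenever $0\le h(t)\le t$ for all $t\ge0$;
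\item[\rm(b)] $[\rho-\varsigma]_\pm\in\K$ whenever $\varsigma\in\St_0$ commutes with $\rho$.
\end{itemize}
Let $\eps\in(0,1]$, and let $\sigma\in\St_0$ commute with $\rho$ and satisfy $d\doteq\frac12\|\rho-\sigma\|_1\le\eps$.

\smallskip
\noindent{\rm A)} If $f$ also satisfies \eqref{conv}, then
\begin{equation}\label{A}
f(\rho)\le f(\sigma)+\tilde f(\rho\wedge\eps I)+2a_f(d)+b_f(d).
\end{equation}
If moreover $f(\rho)$ is finite, then so is $\tilde f(\rho\wedge\eps I)$, and
\begin{equation}\label{A0}
f(\sigma)\ge f(\rho)-\tilde f(\rho\wedge\eps I)-D_f(\eps)-a_f^\uparrow(\eps).
\end{equation}

\noindent{\rm B)} With no further assumption, and with the value $+\infty$ allowed,
\begin{equation}\label{B}
f(\sigma)\ge\tilde f([\rho-\eps I]_+)-a_f(1-r_\eps).
\end{equation}
\end{lemma}

\begin{remark}
Lemma \ref{main} contains the whole of \cite[Lemma 2]{LLB}. Conditions (a) and (b) are the ones imposed there (the case $\varsigma=\rho$ of (b) is trivial), and \eqref{A0} is claim A there. Claim B there assumes \eqref{conv} and a finiteness condition, and it subtracts the further nonnegative quantity $D_f(\eps)+a_f^\uparrow(\eps)$ from the right side of \eqref{B}.

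For $a_f$ and $b_f$ as in Section 2, Lemma \ref{main} also contains \cite[Lemma 3]{ADV}. That version has the error $2a_f^\uparrow(\eps)+b_f^\uparrow(\eps)$ in A, and subtracts the same quantity from the right side of \eqref{B} in B. It assumes that $\K$ contains every positive operator that is dominated by, and commutes with, an element of $\K$. This implies (a) and (b).
\end{remark}

\begin{proof}
We first note that $\tilde f$ is almost monotone:
\begin{equation}\label{mono}
\tilde f(x)\le\tilde f(x+y)+a_f(\Tr x)\qquad\text{for }x,y\in\K,\ \Tr(x+y)\le1 .
\end{equation}
This is clear if $x=0$ or $y=0$. Otherwise put $s=\Tr x$ and $t=\Tr(x+y)$. Then \eqref{conc} gives $\tilde f(x)+\tilde f(y)\le\tilde f(x+y)+t\,a_f(s/t)$. Here $\tilde f(y)\ge0$, and $t\,a_f(s/t)\le a_f(s)$ by \eqref{persp}.

Fix a common eigenbasis of $\rho$ and $\sigma$. All operators below are diagonal in it. Put
\[
\mu=[\rho-\eps I]_+,\qquad\delta_\pm=[\rho-\sigma]_\pm,\qquad\kappa=\rho\wedge\eps I-\delta_+ ,
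\]
so that $\Tr\delta_\pm=d$. Each entry of $\delta_+$ is at most the corresponding entry of $\rho$, and at most $d\le\eps$. Hence $\kappa\ge0$, and
\begin{equation}\label{dec}
\rho\wedge\eps I=\kappa+\delta_+,\qquad\rho=\mu+\kappa+\delta_+,\qquad\sigma=\mu+\kappa+\delta_- .
\end{equation}
The operators $\mu$ and $\delta_\pm$ lie in $\K$ by (a) and (b). So does $\kappa$, as we check at the end.

\smallskip
B) Apply \eqref{mono} with $x=\mu$ and $x+y=\sigma$. Since $a_f(r_\eps)=a_f(1-r_\eps)$, this is \eqref{B}.

\smallskip
A) Apply \eqref{conv} to $\rho=(\mu+\kappa)+\delta_+$, and then \eqref{mono} to each summand:
\begin{align*}
f(\rho)&\le\tilde f(\mu+\kappa)+\tilde f(\delta_+)+b_f(d)\\
&\le\big(f(\sigma)+a_f(1-d)\big)+\big(\tilde f(\rho\wedge\eps I)+a_f(d)\big)+b_f(d).
\end{align*}
(The first line is trivial if $d$ is $0$ or $1$.) This is \eqref{A}. If $f(\rho)$ is finite, then so is $\tilde f(\rho\wedge\eps I)$, by \eqref{mono}. Now \eqref{A0} follows, because $a_f(d)\le a_f^\uparrow(\eps)$ and, by \eqref{persp} and monotonicity on $[0,\frac12]$,
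\[
(a_f+b_f)(d)\le(1+\eps)(a_f+b_f)\Big(\frac{d}{1+\eps}\Big)\le D_f(\eps).
\]

It remains to check that $\kappa\in\K$. For $d=0$ this follows from (a). For $d>0$ put
\[
u=d^{-1}\Tr\kappa,\qquad\kappa_1=[\kappa-u\delta_+]_+,\qquad\kappa_2=\kappa-\kappa_1,\qquad v=d^{-1}\Tr\kappa_2 .
\]
Then $0\le\kappa_2\le u\delta_+$, so $\kappa_2$ and $\delta_-$ have orthogonal supports. Hence the operators
\begin{align*}
\sigma_1&=\rho-\kappa+u\delta_+=\mu+(1+u)\delta_+,\\
\sigma_2&=\rho-\kappa_2+v\delta_-=\mu+\delta_++\kappa_1+v\delta_-
\end{align*}
have unit trace and satisfy $[\rho-\sigma_i]_+=\kappa_i$. Since $\sigma_1\in\St_0$, condition (b) gives $\kappa_1\in\K$. Therefore $\sigma_2\in\St_0$, and (b) gives $\kappa_2\in\K$. So $\kappa=\kappa_1+\kappa_2\in\K$.
\end{proof}

\begin{remark}
The inequality $\delta_+\le\rho\wedge\eps I$, and the use of \eqref{mono} for this pair, come from \cite{LLB}. The operator $\mu+\kappa$ is the entrywise minimum of $\rho$ and $\sigma$, familiar from the maximal coupling of two distributions, and its use in A follows \cite{ABD,ADV}. The new step is to read the last identity in \eqref{dec} as \eqref{key}. The value $f(\rho)$ then never enters the proof of B, which is why no approximation is needed when it is infinite.
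\end{remark}

\begin{remark}
The last paragraph of the proof serves only to cover every domain allowed by (a) and (b). The inclusion $\kappa\in\K$ is evident under the hypothesis of \cite{ADV} and for all the domains used below. The proof in \cite{LLB} relies on the same inclusion, without comment, when it compares $\tilde f(\delta_+)$ with $\tilde f(\rho\wedge\eps I)$.
\end{remark}

\begin{remark}
If $f$ is lower semicontinuous at $\rho$, then \eqref{B} is faithful. Indeed, $[\rho-\eps I]_+\to\rho$ and $r_\eps\to1$ as $\eps\to0$, so the lower limit of the right side is at least $f(\rho)$. Taking $\sigma=\rho$ shows that the right side never exceeds $f(\rho)$.
\end{remark}

\begin{example}
The remaining error term in \eqref{B} cannot be dropped or multiplied by a constant less than $1$. Let $|0\rangle,|1\rangle$ be orthonormal and let $f(\varrho)=\langle0|\varrho|0\rangle^2$ on $\St(\HH)$. Then \eqref{conc} and \eqref{conv} hold with $a_f(p)=p(1-p)$ and $b_f=0$. For $\rho=|0\rangle\langle0|$ and $\sigma=(1-\eps)\rho+\eps|1\rangle\langle1|$, both sides of \eqref{B} equal $(1-\eps)^2$.
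\end{example}

\section{Characteristics of quantum systems}

From now on $\eps\in(0,1]$, $h_2$ is the binary entropy, and $g(\eps)=(1+\eps)h_2\big(\frac{\eps}{1+\eps}\big)$. The reductions to the basic lemma in this section and the next are those of \cite{LLB}.

\subsection{The von Neumann entropy and its averages}

The entropy $S(\varrho)=-\Tr\varrho\ln\varrho$ is nonnegative and concave, and hence so is $\tilde S$. We use Mirsky's inequality \cite{M}: if positive trace class operators $x$ and $y$ have eigenvalues $\lambda_i^x$ and $\lambda_i^y$, listed in nonincreasing order, then $\sum_i|\lambda_i^x-\lambda_i^y|\le\|x-y\|_1$.

\begin{proposition}\label{ent}
Let $\{p_k,\rho_k\}$ and $\{q_k,\sigma_k\}$ be finite or countable ensembles of states with $\frac12\sum_k\|p_k\rho_k-q_k\sigma_k\|_1\le\eps$. Then
\[
\sum_kq_kS(\sigma_k)\ge\sum_k\tilde S([p_k\rho_k-\eps I]_+).
\]
In particular, $S(\sigma)\ge\tilde S([\rho-\eps I]_+)$ for all states with $\frac12\|\rho-\sigma\|_1\le\eps$, commuting or not.
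\end{proposition}

\begin{remark}
The corresponding bounds in \cite[Proposition 1 and Corollary 1]{LLB} have the extra term $-g(\eps)$. For a single state, the exact minimum of $S$ over the $\eps$-neighbourhood is known from majorization arguments \cite{HD,PM}.
\end{remark}

\begin{proof}
Replace each $\sigma_k$ by the state with the same ordered eigenvalues, placed on the ordered eigenvectors of $\rho_k$. The entropies do not change, and by Mirsky's inequality the distance does not increase. The states $\sum_kp_k\rho_k\otimes|k\rangle\langle k|$ and $\sum_kq_k\sigma_k\otimes|k\rangle\langle k|$ now commute. The set of all states $\sum_kx_k\otimes|k\rangle\langle k|$ satisfies (a) and (b) at each of its points. Apply Lemma \ref{main}B on this set to the concave function $\sum_k\tilde S(x_k)$, with $a_f=0$.
\end{proof}

\subsection{The quantum relative entropy}

For any state $\omega$, the relative entropy $\varrho\mapsto D(\varrho\|\omega)$ is nonnegative and satisfies \eqref{conc} with $a_f=h_2$ \cite[Proposition 5.24]{OP}. Lemma \ref{main}B with $\St_0=\St(\HH)$ therefore gives the following.

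\begin{proposition}
Let $\rho$ and $\sigma$ be commuting states with $\frac12\|\rho-\sigma\|_1\le\eps$ and $r_\eps>0$. Then, for every state $\omega$,
\[
D(\sigma\|\omega)\ge r_\eps D\big(r_\eps^{-1}[\rho-\eps I]_+\,\big\|\,\omega\big)-h_2(1-r_\eps).
\]
\end{proposition}

Compared with \cite[Proposition 3C]{LLB}, this needs no support or finiteness condition, and the terms $-g(\eps)-h_2^\uparrow(\eps)$ are absent.

\section{Characteristics of discrete random variables}

Let $\Pd_n$ be the set of joint distributions of $n$ random variables with countably many values, with the distance $\mathrm{TV}(\bar p,\bar q)=\frac12\|\bar p-\bar q\|_1$. We identify $\Pd_n$ with the set of states diagonal in a fixed basis. These states all commute, so Lemma \ref{main} also contains the classical form of the basic lemma \cite[Lemma 3]{LLB}. Conditions (a) and (b) are automatic when the domain is all of $\Pd_n$, and claim B then reads as follows.

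\begin{proposition}
Let $f:\Pd_n\to[0,+\infty]$ satisfy \eqref{conc}, and let $\mathrm{TV}(\bar p,\bar q)\le\eps$. Then
\[
f(\bar q)\ge\tilde f([\bar p-\eps]_+)-a_f(1-r_\eps),
\]
where $[\bar p-\eps]_+$ is formed entrywise and $r_\eps$ is the sum of its entries.
\end{proposition}

This applies to the equivocation with $a_f=0$. It applies to the Kullback--Leibler divergence (in its first argument) and to the mutual information with $a_f=h_2$; see \cite[Section 5]{LLB} for these values. The resulting bounds exceed the first bounds of Propositions 6, 8 and 9 in \cite{LLB} by $g(\eps)$, $g(\eps)+h_2^\uparrow(\eps)$ and $2g(\eps)+h_2^\uparrow(\eps)$, respectively.

\end{document}
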